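\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}[Theorem]

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pr}{\mathbf{p}_x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{A Short Proof of First-Order Certification\\ for Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies a prediction by averaging a classifier over input
noise. Mohapatra et al.\ showed that knowing the gradient of a Gaussian-smoothed
classifier, in addition to its value, yields a larger, direction-dependent safety
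region. Their main theorem is proved by solving an optimization problem over
classifiers with $d+1$ multipliers and then eliminating most of them.

In this work, we prove the theorem without solving an optimization problem.
1) We obtain the certificate, with interval estimates and in both of its cases, by
taking expectations in one pointwise inequality. 2) In a separate argument, we
determine exactly when the equations of the certificate can be solved, and show
that the resulting bound is tight. 3) We show that two sign conditions, which are
used in the original proof but missing from the original statement, cannot be dropped.
\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction
\cite{szegedy}. A robustness certificate rules this out on a \textit{safety region}
around a given input. \textit{Randomized smoothing} \cite{lecuyer,cohen} provides
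such certificates for an arbitrary base classifier $f$ by replacing it with its
average $g$ over Gaussian noise. The value $g(x)$ alone certifies a ball. The main
theorem of Mohapatra, Ko, Weng, Chen, Liu and Daniel \cite[Theorem~3]{mohapatra}
also uses $\nabla g(x)$. It bounds $g$ from below along every ray from $x$, in terms
of a function $c(t)=c_0+c_1t+c_2e^{rt}$ that solves three integral equations. All of
their certified radii are derived from it.

However, its proof is indirect. It describes a worst-case classifier on $\rr^d$
through the generalized Neyman--Pearson lemma, which requires $d+1$ multipliers
matching the data. It then shows by contradiction that $d-2$ of them vanish,
determines the sign of another in order to divide by it, and integrates to reach the
equations. A second pass replaces exact data by interval estimates, and a second
optimization problem covers the case $c_1<0$.

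We start from the equations instead. They involve $\Phi(c)$ and $\varphi(c)$, where
$\Phi$ and $\varphi$ are the standard normal CDF and density, and these are the two
terms of the elementary formula $\E(t+Y)_+=t\Phi(t)+\varphi(t)$ for a standard normal
$Y$. Our contributions are the following.
\begin{enumerate}
\item We show that the theorem is the expectation of the inequality
\[
F\cdot\big(c(X)+Y\big)\le\big(c(X)+Y\big)_+ ,
\]
where $F\in[0,1]$ is the output of the base classifier and $X,Y$ are two coordinates
of the noise (Theorem~\ref{thm:main}). The left side averages to the local data and
the unknown value of $g$. The right side averages to the estimates and the claimed
bound. No minimizer is needed and no multiplier is constructed or eliminated.
Interval estimates and both cases are handled by the same line.

\item We give a necessary and sufficient condition for the equations to have a
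solution, and prove uniqueness and tightness (Theorem~\ref{thm:solve} and
Corollary~\ref{cor:tight}). Solvability is taken for granted in \cite{mohapatra},
whose Lemma~1 is the sufficiency half of the Neyman--Pearson lemma. Our proof of
Theorem~\ref{thm:main} does not use these additions.

\item We make explicit the two sign conditions on which the original proof relies,
and give a counterexample to the bound when either is removed
(Appendix~\ref{app:case}).
\end{enumerate}
The proofs are self-contained. That of the main theorem is in Appendix~\ref{app:main}.

\section{Background and Related Works}

\subsection{Related Works}

\textbf{Certificates from Local Information.}
Cohen et al.\ \cite{cohen} derived the tight zeroth-order certificate from the
Neyman--Pearson lemma \cite{neyman}, and Salman et al.\ \cite{salman} reproved it
through a sharp bound on the gradient. The directional first-order certificate, its
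equations and the shape of its worst-case classifier are due to \cite{mohapatra},
which contains the only earlier proof that we know of. Concurrently, Levine et al.\
\cite{levine} treated the case in which only the norm of the gradient is used. Later
works impose several constraints of other kinds, using the generalized
Neyman--Pearson lemma \cite{ettedgui}, strong duality \cite{li}, or, for regression,
the calculus of variations \cite{frank}.

\textbf{Duality Arguments.}
The inequality $FW\le W_+$ for $0\le F\le1$ is classical. It underlies the
sufficiency half of the Neyman--Pearson lemma, and Zhang et al.\ \cite{zhang} used it,
as weak duality, to recover zeroth-order certificates; see also \cite{dvijotham}. Our
contribution is to apply it once, to $W=c(X)+Y$, and to observe that the analysis of
the optimization problem then becomes unnecessary. The existence of multipliers in
general goes back to Dantzig and Wald \cite{dantzig} and Chernoff and Scheff\'e
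\cite{chernoff}. For Theorem~\ref{thm:solve} we use the standard device of minimizing
the dual function. The set of moments that appears there is known as the lift zonoid
of the Gaussian measure (see, e.g., \cite{kulik}). We prove the facts about it that
we need.

\subsection{Preliminaries and Notations}

Throughout, $Z\sim\mathcal N(0,\mathbf I_d)$, $N\sim\mathcal N(0,1)$,
$t_+=\max(t,0)$, and $\sigma>0$ is fixed. We record only the score of the class being
certified. A \textit{base classifier} is thus a measurable function
$f:\rr^d\to[0,1]$, and its \textit{smoothed classifier} is $g(z)=\E f(z+\sigma Z)$.
Let $\G$ be the set of all smoothed classifiers. Given $y^{(0)}=g(x)$ and
$y^{(1)}=\nabla g(x)$, the quantity to be bounded is
\[
\pr(z)=\inf\big\{h(z)\;:\;h\in\G,\ h(x)=y^{(0)},\ \nabla h(x)=y^{(1)}\big\},
\]
and $z$ is certified when $\pr(z)>\frac12$. Allowing only hard labels, or constraining
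the other classes too, can only increase this infimum, so our lower bounds apply to
those settings as well.

\section{A Direct Argument for Randomized Smoothing}

We first write the local data and the unknown value as expectations against one random
variable, and then state the certificate. All proofs are in the appendix.

\subsection{Regularity Properties of $\G$}

\begin{Lemma}\label{lem:reg}
Let $h\in\G$ have base classifier $f_h$, and put $F=f_h(x+\sigma Z)$. Then the Taylor
series of $h$ at $x$ converges to $h$ everywhere, and for all $u\in\rr^d$,
\[
h(x+\sigma u)=e^{-\norm{u}^2/2}\,\E\big[Fe^{u^TZ}\big],\qquad
h(x)=\E F,\qquad \sigma\nabla h(x)=\E[FZ].
\]
\end{Lemma}

The three formulas are standard, and they are all that we use. The statement about the
Taylor series is \cite[Theorem~2]{mohapatra}, which follows at no extra cost.

\subsection{Certification Using First-Order Information}

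Fix a unit vector $v$ and $r>0$. The components of $\sigma y^{(1)}$ along and across
$v$ are
\[
a=\sigma v^Ty^{(1)},\qquad b=\sigma\norm{y^{(1)}-(v^Ty^{(1)})v}.
\]
We are given lower estimates
\begin{equation}\label{eq:est}
q\le y^{(0)},\qquad m_1\le a,\qquad m_2\le b .
\end{equation}
For $c(t)=c_0+c_1t+c_2e^{rt}$, the equations of \cite{mohapatra} read
\begin{equation}\label{eq:sys}
\E\,\Phi(c(N))=q,\qquad \E\,\varphi(c(N))=m_2,\qquad \E\big[N\Phi(c(N))\big]=m_1 .
\end{equation}
We call these the \textit{full system}. The \textit{reduced system} consists of the
first two equations together with $c_1=0$. It is the one to use when the solution of
the full system has $c_1<0$. In both cases the certified value is
\[
L(c)=\E\,\Phi(c(N+r)).
\]

\begin{Theorem}[First-Order Certificate; Theorem 3 of \cite{mohapatra}]\label{thm:main}
Assume \eqref{eq:est}. Let $c$, with $c_2\le0$, be either a solution of the full system
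with $c_1\ge0$ or a solution of the reduced system. If $q\ge\frac12$, or more generally
if $c_0\ge0$, then
\[
\pr(x+\sigma rv)\ \ge\ L(c).
\]
The condition on $q$ or $c_0$ is not needed if $q=y^{(0)}$, and the condition
$c_1\ge0$ is not needed if $m_1=a$.
\end{Theorem}

\textbf{Sign Conditions Remark:}
The statement in \cite{mohapatra} does not mention $c_2\le0$ or $q\ge\frac12$, but its
proof uses both. There $c_2=-1/a_2$ for a positive multiplier $a_2$, and the sign of
$c_0$ is found by comparing the first equation with $\frac12$, a step that we also use.
Without either condition the statement is false (Appendix~\ref{app:case}). The
condition $q\ge\frac12$ holds whenever the estimate certifies $x$ itself.

Since $\varphi>0$, neither system has a solution when $m_2=0$. This limiting case is the
one behind the $\ell_2$ radius in \cite[Corollary~3.1]{mohapatra} and
\cite[Theorem~1]{levine}. The same argument covers it, with $Y$ left out.

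\begin{Proposition}[The Case $m_2=0$]\label{prop:slab}
Assume \eqref{eq:est} with $q\ge\frac12$. If real numbers $s_1<s_2$ satisfy
$\Phi(s_2)-\Phi(s_1)=q$ and $\varphi(s_1)-\varphi(s_2)=m_1$, then
\[
\pr(x+\sigma rv)\ge\Phi(s_2-r)-\Phi(s_1-r).
\]
If $m_1\le-\sigma\norm{y^{(1)}}$, this holds for every direction $v$.
\end{Proposition}

\section{Solvability of the First-Order Equations}

Theorem~\ref{thm:main} turns a solution of the equations into a certificate. We now show
when a solution is available, and that the certificate loses nothing. Write
$I(q)=\varphi(\Phi^{-1}(q))$.

\begin{Theorem}\label{thm:solve}
Let $0<q<1$. The full system has a solution with $c_2\le0$ if and only if $m_2>0$ and
$m_1^2+m_2^2\le I(q)^2$. The reduced system has one if and only if $0<m_2\le I(q)$. In
each case this solution is unique.
\end{Theorem}

In the next statement, ``solution'' means solution with $c_2\le0$.

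\begin{Corollary}[Tightness]\label{cor:tight}
Assume \eqref{eq:est} with $m_2>0$.
\begin{enumerate}
\item[(a)] If $(q,m_1,m_2)=(y^{(0)},a,b)$, then the full system has a solution $c$, and
$\pr(x+\sigma rv)=L(c)$.
\item[(b)] If $q\ge\frac12$, then the reduced system has a solution $c'$, so
Theorem~\ref{thm:main} always gives a bound. Suppose that the full system also has a
solution $c$. Then the prescribed bound, namely $L(c)$ if $c_1\ge0$ and $L(c')$ if
$c_1<0$, is attained by a hard-label classifier whose local data satisfy \eqref{eq:est}.
\end{enumerate}
\end{Corollary}

\section{Conclusion and Future Work}

The first-order certificate for Gaussian smoothing follows from one pointwise inequality
and two Gaussian integrals. The inequality holds for every $c$, whether or not it solves
the equations exactly, so it could be used to account for the error of a numerical
solver. It may also be a convenient starting point for certificates that use second
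derivatives.

\section*{Broader Impact}

This work makes an existing guarantee easier to check. Implementations should test the
signs in Theorem~\ref{thm:main}, because a solver can return a root of the same equations
that overstates the bound. The guarantee concerns the stability of a prediction and says
nothing about its correctness.

\appendix
\section*{\centering Appendix}

\section{Mathematical Preliminaries}

\paragraph{Gaussian Shifts.}
The density of $Z+u$ divided by that of $Z$ is $e^{u^Tz-\norm{u}^2/2}$. Hence, for bounded
measurable $\psi$, in any dimension,
\begin{equation}\label{eq:shift}
\E\big[\psi(Z)e^{u^TZ}\big]=e^{\norm{u}^2/2}\,\E\,\psi(Z+u).
\end{equation}

\paragraph{Gaussian Tails.}
By symmetry and $\varphi'(t)=-t\varphi(t)$,
\begin{equation}\label{eq:tail}
\prob(t+N>0)=\Phi(t),\qquad \E\big[N\one_{t+N>0}\big]=\varphi(t),\qquad\text{so}\qquad
\E(t+N)_+=t\Phi(t)+\varphi(t).
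\end{equation}

\section{Proofs for A Direct Argument for Randomized Smoothing}

\subsection{Regularity Properties of $\G$}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The first formula is \eqref{eq:shift}. In the expansion
$e^{u^TZ}=\sum_\alpha u^\alpha Z^\alpha/\alpha!$, the absolute values of the terms add up
to $\exp(\sum_i|u_iZ_i|)$, which is integrable. By Fubini's theorem,
\[
h(x+\sigma u)=e^{-\norm{u}^2/2}\sum_{\alpha\in\mathbb N^d}\frac{u^\alpha}{\alpha!}\,
\E[FZ^\alpha].
\]
Both factors are power series that converge absolutely for all $u$, hence so is their
product. Its constant and linear terms are $\E F$ and $u^T\E[FZ]$.
\end{proof}

\subsection{Certification Using First-Order Information}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, $q\ge\frac12$ implies $c_0\ge0$. Indeed, if $c_0<0$ then $c(t)<c_1t$ for all $t$,
and so $q<\E\,\Phi(c_1N)=\frac12$.

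Since $b\ge m_2=\E\,\varphi(c(N))>0$, we can write $\sigma y^{(1)}=av+bw$ with a unit
vector $w\perp v$. Then $X=v^TZ$ and $Y=w^TZ$ are independent standard normal variables.
Take any $h\in\G$ with $h(x)=y^{(0)}$ and $\nabla h(x)=y^{(1)}$, and let $F$ be as in
Lemma~\ref{lem:reg}. As $0\le F\le1$,
\begin{equation}\label{eq:point}
F\cdot\big(c(X)+Y\big)\le\big(c(X)+Y\big)_+ .
\end{equation}
Take expectations. On the left use Lemma~\ref{lem:reg}. On the right integrate over $Y$ by
\eqref{eq:tail}, and then use \eqref{eq:sys} and \eqref{eq:shift}; the third equation of
\eqref{eq:sys} is not needed if $c_1=0$. This gives
\begin{align*}
c_0y^{(0)}+c_1a+b+c_2e^{r^2/2}\,h(x+\sigma rv)
&\le\E\big[c(X)\Phi(c(X))+\varphi(c(X))\big]\\
&=c_0q+c_1m_1+m_2+c_2e^{r^2/2}\,L(c).
\end{align*}
By hypothesis $c_0y^{(0)}\ge c_0q$, $c_1a\ge c_1m_1$ and $b\ge m_2$. If $c_2<0$, it follows
that $h(x+\sigma rv)\ge L(c)$.

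If $c_2=0$, the same comparisons force equality in \eqref{eq:point} almost surely. Then
$F=\one_{c(X)+Y>0}$ almost surely, so
$h(x+\sigma rv)=e^{-r^2/2}\,\E[\Phi(c(X))e^{rX}]=L(c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slab}]
Let $c_0+c_1t$ be the line that meets $e^{rt}$ at $s_1$ and $s_2$, so that $c_1>0$. The
strictly concave function $c(t)=c_0+c_1t-e^{rt}$ is positive exactly on $(s_1,s_2)$. This
interval contains $0$ because $q\ge\frac12$, so $c_0>0$. With $h$, $F$ and $X$ as above,
the expectation of $Fc(X)\le c(X)_+$ is
\[
c_0y^{(0)}+c_1a-e^{r^2/2}h(x+\sigma rv)\le
c_0q+c_1m_1-e^{r^2/2}\big(\Phi(s_2-r)-\Phi(s_1-r)\big).
\]
The bound follows from \eqref{eq:est}. Finally, $a\ge-\sigma\norm{y^{(1)}}$ for every $v$.
\end{proof}

\section{Proofs for Solvability of the First-Order Equations}

Let $X,Y$ be independent standard normal variables. Put $G_c=\one_{c(X)+Y>0}$ and
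$M(c)=\E[N\Phi(c(N))]$. By \eqref{eq:tail} and \eqref{eq:shift},
\begin{equation}\label{eq:mom}
\E G_c=\E\,\Phi(c(N)),\quad \E[G_cY]=\E\,\varphi(c(N)),\quad \E[G_cX]=M(c),\quad
\E[G_ce^{rX}]=e^{r^2/2}L(c).
\end{equation}
Thus \eqref{eq:sys} prescribes the moments of $G_c$. If $c\ne c'$ both satisfy the first
two equations of \eqref{eq:sys}, then
\begin{equation}\label{eq:comp}
c_1\big(M(c)-M(c')\big)+c_2e^{r^2/2}\big(L(c)-L(c')\big)
=\E\big[(G_c-G_{c'})(c(X)+Y)\big]>0,
\end{equation}
because the integrand equals $|G_c-G_{c'}|\,|c(X)+Y|$ and $\prob(G_c\ne G_{c'})>0$.

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
For the full system put $V=(X,Y)$ and $m=(m_1,m_2)$. For the reduced system put $V=Y$ and
$m=m_2$. In both cases let $T=(1,V)$ and $\tau=(q,m)$, so that the equations say
$\E[G_cT]=\tau$.

\textit{Necessity.} Clearly $m_2>0$. Let $G$ be any $[0,1]$-valued variable with $\E G=q$,
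let $s=\Phi^{-1}(q)$, and let $u$ be a unit vector. The expectation of
$G\,(s+u^TV)\le(s+u^TV)_+$ is $sq+u^T\E[GV]\le sq+I(q)$. This gives the known bound
(cf.\ \cite{salman})
\begin{equation}\label{eq:iso}
\norm{\E[GV]}\le I(q),
\end{equation}
which we apply to $G=G_c$.

\textit{Existence.} Suppose $0<q'<1$ and $m'=\theta I(q')u$, with $u$ a unit vector and
$0\le\theta\le1$. The indicator $H$ of $\{\Phi^{-1}(q')+u^TV>0\}$ has
$\E[HT]=(q',I(q')u)$. So the $[0,1]$-valued variable $G=\theta H+(1-\theta)q'$ has
$\E[GT]=(q',m')$.

If $\norm{m}=I(q)$, take $(q',m')=\tau$. As $m_2>0$, the indicator $H$ has the form $G_c$
with $c_2=0$, and we are done.

If $\norm{m}<I(q)$, then for some $\varepsilon>0$ every point at distance $\varepsilon$
from $\tau$ equals $\E[GT]$ for such a $G$. Consider the continuous function
\[
D(\lambda)=\E\big(\lambda^TT-e^{rX}\big)_+-\lambda^T\tau .
\]
For $\lambda\ne0$, choosing $G$ with $\E[GT]=\tau+\varepsilon\lambda/\norm{\lambda}$ gives
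\[
D(\lambda)\ge\E\big[G(\lambda^TT-e^{rX})\big]-\lambda^T\tau
\ge\varepsilon\norm{\lambda}-e^{r^2/2}.
\]
So $D$ attains its minimum at some $\lambda$. Let $\lambda_Y$ be the coefficient of $Y$ in
$\lambda^TT$. The event $\lambda^TT=e^{rX}$ is null: if $\lambda_Y\neq0$, condition on $X$,
and otherwise note that a line meets the graph of $e^{rt}$ at most twice. The integrand of
$D$ is $\norm{T}$-Lipschitz in $\lambda$, so dominated convergence yields
\[
0=\nabla D(\lambda)=\E[\one_AT]-\tau,\qquad A=\{\lambda^TT>e^{rX}\}.
\]
If $\lambda_Y\le0$, then $\one_A$ is non-increasing in $Y$, so $m_2=\E[\one_AY]\le0$, which
is false. Dividing the inequality that defines $A$ by $\lambda_Y>0$ gives $\one_A=G_c$ with
$c_2=-1/\lambda_Y<0$. In the reduced case $T$ does not contain $X$, so both constructions
give $c_1=0$.

\textit{Uniqueness.} Suppose that $c\ne c'$ solve the same system with $c_2,c_2'\le0$, and
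label them so that $L(c)\ge L(c')$. Then the first term of \eqref{eq:comp} vanishes and the
second is at most $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Since $b\ge m_2>0$, we have $0<y^{(0)}<1$, and we may define $w,X,Y$ as in
Appendix~\ref{app:main}. Applying \eqref{eq:iso} to $f(x+\sigma Z)$, whose mean is
$y^{(0)}$, gives $a^2+b^2\le I(y^{(0)})^2$. For a solution $c$ of either system, define the
hard-label classifier
\[
f_c(x+\sigma z)=\one_{c(v^Tz)+w^Tz>0},
\]
and let $g_c$ be its smoothing. The component of $Z$ orthogonal to $v$ and $w$ is centered
and independent of $G_c=f_c(x+\sigma Z)$. Hence Lemma~\ref{lem:reg} and \eqref{eq:mom} give
\begin{equation}\label{eq:gc}
g_c(x)=q,\qquad \sigma\nabla g_c(x)=M(c)v+m_2w,\qquad g_c(x+\sigma rv)=L(c).
\end{equation}

(a) The solution $c$ exists by Theorem~\ref{thm:solve}. We have $\pr(x+\sigma rv)\le L(c)$
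by \eqref{eq:gc}, and Theorem~\ref{thm:main} gives the reverse inequality.

(b) The function $I$ decreases on $[\frac12,1)$, so $m_2\le b\le I(y^{(0)})\le I(q)$ and
$c'$ exists. If $c_1\ge0$, then $f_c$ attains the bound by \eqref{eq:gc}. If $c_1<0$, then
$c\ne c'$. As $c_1'=0$, inequality \eqref{eq:comp} with $c$ and $c'$ exchanged shows that
$L(c')<L(c)$. Now \eqref{eq:comp} itself shows that $M(c')>M(c)=m_1$. By \eqref{eq:gc}, the
classifier $f_{c'}$ satisfies \eqref{eq:est} and attains $L(c')$.
\end{proof}

\section{Theoretical Case Study: The Sign Conditions}\label{app:case}

In both examples $d=2$, $\sigma=1$, $x=0$, $v=(1,0)$ and $w=(0,1)$.

\paragraph{The Condition $c_2\le0$.}
Take $c(t)=e^{rt}$ and define $q,m_1,m_2$ by \eqref{eq:sys}. Then $q>\frac12$ and
$c_0=c_1=0$. By \eqref{eq:iso} and Theorem~\ref{thm:solve}, the same system has a solution
$c'$ with $c_2'\le0$, and \eqref{eq:comp} gives $L(c')<L(c)$. The classifier $f_{c'}$
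satisfies \eqref{eq:est} with equality, and its smoothing takes the value $L(c')$ at $rv$.
So $L(c)$ is not a lower bound.

\paragraph{The Condition on $q$ or $c_0$.}
Take $r=3$, and let $f$ be the indicator of $\{|z_1|<2,\ z_2>-\frac12\}$. With
$\kappa=\prob(|N|<2)>0.95$, we have
\[
y^{(0)}=\kappa\,\Phi(\tfrac12)>0.65,\qquad a=0,\qquad b=\kappa\,\varphi(\tfrac12)>0.33,
\qquad g(3v)<\Phi(-1)\Phi(\tfrac12)<0.11 .
\]
Let $c(t)=-1-\varepsilon e^{3t}$ with $\varepsilon>0$, so that $c_1=0$ and $c_2<0$, and
define $q,m_1,m_2$ by \eqref{eq:sys}. Then $q<\Phi(-1)<0.16$ and $m_2<\varphi(1)<0.25$.
Also $m_1<0$, because $\Phi\circ c$ is decreasing. Thus \eqref{eq:est} holds. But
$L(c)\to\Phi(-1)>0.15$ as $\varepsilon\to0$, so $L(c)>g(3v)\ge\pr(3v)$ for small
$\varepsilon$.

\end{document}
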